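# Optimal Step-Size Rules for Diffusion Learning with Partial Agent Participation: An Exact $\mu^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion learning remains stable when agents are only intermittently available. Its mean-square deviation (MSD), however, acquires a term of first order in the step-size $\mu$ that grows with data heterogeneity and with the number of local updates. This paper determines how much of that loss can be recovered when step-sizes depend on the participation history and their average is held at $\mu$. For every connected network and every sufficiently smooth, strongly convex problem with noisy gradients, the best attainable MSD is $m_1\mu+m_2\mu^{3/2}$ to second order. We give both constants in closed form. The first involves neither heterogeneity nor local updates, so the first-order loss is removable. A rule that stores one scalar per agent removes it without knowing the activation probabilities. The second term cannot be removed, even if the agents know the problem and share their histories. A tracking example shows that the exponent $3/2$ persists under arbitrary convex combination weights and advance knowledge of all activations.

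**Index Terms.** Diffusion learning, federated learning, partial agent participation, local updates, lower bounds.

## I. Introduction

Edge devices that train a common model cannot be expected to stay online or to communicate after every gradient step. Rizk, Yuan, and Sayed [1] adapted diffusion learning [2] to both constraints. In each block of their algorithm, agent $k$ is active with probability $q_k$, runs $T$ local updates, and then averages with its active neighbors. They proved stability, derived an MSD expression, and showed that the step-size $\mu/q_k$ corrects the drift caused by unequal participation. They also found that performance deteriorates as $T$ grows.

One cause of this deterioration is that the individual gradients do not vanish at the minimizer. They only cancel in the sum, and random absences disturb the cancellation. A standard remedy is to store a gradient or a control variate for every agent [3]–[6], which costs model-sized memory. Lighter remedies rescale each update by a scalar computed from the participation history. Estimating $1/q_k$ removes the drift [7], [8], but does not address the sampling fluctuations. Scaling by the time since the last activation moves heterogeneity to a higher-order term [9], but increases the gradient noise.

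These works give upper bounds for particular rules. The sharp steady-state analyses in [1], [10], [11] also treat a fixed algorithm. To our knowledge, the best performance over all history-dependent rules has not been determined. The difficulty lies in a conflict. An agent that has been absent must catch up, or its data are underrepresented. Catching up makes its step-sizes uneven, and uneven step-sizes amplify gradient noise.

This paper computes the exact price of that conflict. Its contributions are as follows.

- We prove the lower bound $\mathrm{MSD}\ge m_1\mu+m_2\mu^{3/2}-O(\mu^{7/4})$. It holds on each individual problem, including for rules tailored to that problem.
- We construct rules that match both constants. They remove the drift and the first-order cost of local updates, without increasing the first-order gradient noise.
- We quantify the value of coordination. For agents with equal activation probabilities and noise levels, sharing histories replaces the sum of the local gradient norms in $m_2$ by a nuclear norm.
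- We show on a tracking problem that no data-independent choice of convex updates and combinations avoids the exponent $3/2$, whereas an ideal control variate does.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbf 1$ for the all-ones vector. Negative powers of a singular positive semidefinite matrix are taken on its range. Constants, including those in $O(\cdot)$, may depend on the problem, the network, $T$, the $q_k$, and the fixed parameters of a rule. They never depend on $\mu$ or on time. Throughout, $\mu$ is sufficiently small.

## II. Problem Setup and Diffusion Learning

A network of $K$ agents seeks the minimizer $w^\star\in\mathbb R^M$ of

$$J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).\tag{1}$$

Let $\xi_{k,i}\in\{0,1\}$ indicate that agent $k$ is active in block $i$. These variables are independent, with means $q_k\in(0,1]$. Starting from a common point, the agents run

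$$w_{k,i,t+1}=w_{k,i,t}-\mu\, g_{k,i}\nabla Q_k(w_{k,i,t};x_{k,i,t}),\qquad t=0,\dots,T-1,\tag{2}$$

$$w_{k,i+1,0}=\sum_\ell a_{\ell k,i}\,w_{\ell,i,T}.\tag{3}$$

The samples $x_{k,i,t}$ are drawn uniformly from the local datasets, independently of each other and of the activations. The multipliers $g_{k,i}$ are to be designed.

**Assumption 1 (Combination matrices).** The matrix $A_i=[a_{\ell k,i}]$ is doubly stochastic and is a function of the current active set. When all agents are active, it equals a symmetric primitive matrix $A$.

This covers the combination rule of [1], as well as exact averaging by a server.

**Assumption 2 (Risks and losses).** Each $J_k$ is $\nu$-strongly convex. Each loss has a $\delta$-Lipschitz gradient and is four times continuously differentiable near $w^\star$.

Regularized least squares and logistic regression satisfy this assumption. It asks for more local smoothness than [1], because the term we seek has the same order as the remainder in [1, Theorem 5].

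**Assumption 3 (Gradient noise).** For every $k$, the covariance $R_k$ of $\nabla Q_k(w^\star;x_{k,i,t})$ is nonzero.

Our results are expressed through

$$b_k=\nabla J_k(w^\star),\quad H_k=\nabla^2J_k(w^\star),\quad H=\frac1K\sum_kH_k,\quad r_k=\tfrac12\operatorname{Tr}(H^{-1}R_k),$$

$$B=[b_1,\dots,b_K],\qquad S=\operatorname{diag}\Big\{\frac{r_k}{q_k}\Big\},\qquad \Sigma=\operatorname{diag}\{\Sigma_k\},\quad \Sigma_k=\frac{1-q_k}{q_k}.$$

Note that $B\mathbf 1=0$. Since a rule may vary with time, we measure performance by

$$\mathrm{MSD}=\limsup_{N\to\infty}\frac1{NK}\sum_{i<N}\sum_k\mathbb E|w_{k,i,0}-w^\star|^2.\tag{4}$$

This equals the steady-state error when the latter exists. A lower bound on (4) also bounds the limit superior of the instantaneous error.

## III. Algorithm Development

### A. Step-size rules

Fix a partition of the agents into *groups* that share their participation histories. The main cases are *local* rules, where each agent forms its own group, and *fully coordinated* rules, where there is a single group.

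**Definition 1 (Admissible rule).** For each $\mu$, a rule specifies $g_{k,i}$ as a function of the activations of the group of $k$ in blocks $0,\dots,i$. The rule is admissible if there is a constant $G$, independent of $\mu$, such that for all $k$, $i$, and $n\ge1$,

$$0\le g_{k,i}\le G\,\xi_{k,i},\tag{5}$$

$$\limsup_{N\to\infty}\frac1N\sum_{i<N}\mathbb E\Big(\sum_{j=i}^{i+n-1}g_{k,j}-n\Big)^2\le Gn.\tag{6}$$

A rule may depend on the time, the network, the $q_k$, and the risks. It does not see the sampled data.

Some normalization is necessary, since otherwise the MSD could be lowered by shrinking all steps. Condition (6) says that every agent accumulates step-size at the rate $\mu$, up to fluctuations of the order produced by independent sampling. Section VII dispenses with this condition.

By (5), we can write

$$g_{k,i}=\xi_{k,i}\,(1+u_{k,i})/q_k,\tag{7}$$

where $u_{k,i}$ is bounded and does not depend on $\xi_{k,i}$. The vector $u_i$ measures the departure from the step-sizes $\mu/q_k$.

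### B. A local backlog rule

Each agent is credited one unit per block. When active, it spends a small fraction of its accumulated credit.

> **Algorithm 1 (Diffusion with backlog step-sizes).** Choose $\kappa_k>0$ and a cap $G>\max_k1/q_k$. Set $\theta_k=\kappa_k\sqrt\mu$ and $Z_{k,0}=0$. In block $i$, run (2)–(3) with
> $$g_{k,i}=\xi_{k,i}\min\{\theta_kZ_{k,i},\,G\},\qquad Z_{k,i+1}=Z_{k,i}+1-g_{k,i}.\tag{8}$$

An inactive agent does no work, since it can add the number of missed blocks when it returns. The backlog settles near $1/(q_k\theta_k)$, so the multiplier settles near $1/q_k$. The agents need only a lower bound on the $q_k$, to set the cap.

### C. Coordinated backlog rules

Let $P\succ0$ be block diagonal with respect to the groups, and put $\Theta=\sqrt\mu\,S^{-1}P$. From a deterministic $z_0\in\mathbb R^K$, use (7) with

$$u_{k,i}=\operatorname{clip}_{[-1,\;q_kG-1]}\big((\Theta z_i)_k\big),\qquad z_{i+1}=z_i+\mathbf 1-g_i.\tag{9}$$

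Algorithm 1 is the case $P=\operatorname{diag}\{r_k\kappa_k\}$, with $z_{k,i}=Z_{k,i}-1/(q_k\theta_k)$.

## IV. Relation with Existing Algorithms

**Diffusion with known probabilities.** The choice $u_i=0$ is the drift-corrected algorithm of [1], and it is admissible. The weights in [7], [8] approximate this choice from observed participation.

**Diffusion with a constant step-size.** The basic algorithm of [1] is the choice $u_i=0$ applied to the losses $q_kQ_k$. Our results therefore also apply to the drifted problem studied there.

**Waiting-time weights.** With $\theta_k=1$ and no cap, (8) scales by the time since the last activation. This is the weight that FedAWE [9] applies to local updates, and it is the closest precursor of Algorithm 1. Its second moment is $(2-q_k)/q_k$, against $1/q_k$ for $u_i=0$. It thus nearly doubles the noise variance contributed by rarely active agents.

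**Reshuffling and buffer control.** Balanced sampling is known to reduce the steady-state error when the sampling order can be chosen [12]. Linear feedback on a backlog is classical in production smoothing [13], and a related square-root trade-off arises between power and delay [14]. We borrow the completion of squares from linear-quadratic control and the use of correctors from stochastic approximation [15]. The main work below is to reduce the nonlinear network recursion, under an arbitrary admissible rule, to such a control problem with error $o(\mu^{3/2})$.

## V. Stability Analysis

Translate the problem so that $w^\star=0$. Let $\mathcal G$ be generated by all activations, and let $\mathcal F_i$ be generated by everything before block $i$. Define the centroid and the deviations from it by

$$c_i=\frac1K\sum_kw_{k,i,0},\qquad \omega_{k,i,t}=w_{k,i,t}-c_i.$$

For a process with bounded moments, write

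$$\langle X\rangle=\lim_N\frac1N\sum_{i<N}\mathbb EX_i,\qquad \|X\|_p=\langle|X|^p\rangle^{1/p},\qquad \|X\|=\|X\|_2.$$

The limit is taken along a free ultrafilter, so it always exists. Our estimates are uniform in this choice, and when evaluating the MSD we choose one that attains (4). The average is linear and positive, and it satisfies $\langle X_{i+1}\rangle=\langle X_i\rangle$. We write $O_p(a)$ for a process whose norm $\|\cdot\|_p$ is $O(a)$.

**Lemma 1 (Boundedness and agreement).** Under (5), for each fixed $p\ge2$,
$$\mathbb E[\,|w_{k,i,t}|^p\mid\mathcal G]=O(1),\qquad \|\omega_{k,i,t}\|_p=O(\mu).$$

*Proof.* See Appendix A. ∎

**Theorem 1 (Stability of backlog rules).** Rule (9) is admissible. For each fixed $p\ge2$, it satisfies
$$\|z\|_p=O(\mu^{-1/4}),\quad \|u\|_p=O(\mu^{1/4}),\quad \|u-\Theta z\|_p=O(\mu^2),\quad \|w_{k,i,t}\|_p=O(\mu^{1/2}).$$

*Proof.* See Appendix B. ∎

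## VI. Performance Analysis

### A. Long-term model

Put $\alpha=\mu T$, $\Phi=I-\alpha H$, and $s_{k,i,t}=\nabla Q_k(0;x_{k,i,t})-b_k$. We split the centroid into a linear response to gradient noise and a remainder:

$$v_{i+1}=\Phi v_i-\frac\mu K\sum_{k,t}g_{k,i}s_{k,i,t},\quad v_0=0,\qquad y_i=c_i-v_i.\tag{10}$$

Let $\eta=\|y\|+\mu$ and

$$m_1=\frac1{K^2}\sum_k\frac{r_k}{q_k}.$$

**Lemma 2 (MSD decomposition).** If an admissible rule has $\mathrm{MSD}=O(\mu)$, then

$$\mathrm{MSD}=m_1\mu+\frac{\mu}{K^2}\langle u^{\mathsf T}Su\rangle+\|y\|^2+O\big(\mu\eta+\mu^{1/4}\eta^2+\mu^{3/2}\|u\|\big).\tag{11}$$

*Proof.* See Appendix C. ∎

The second term of (11) is the cost of uneven step-sizes. The third contains the cost of unbalanced participation. The rule of [1] sets the former to zero and pays for the latter at first order. For comparison, we record its MSD in our notation.

**Proposition 1 (Step-sizes $\mu/q_k$).** For $u_i=0$,

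$$\mathrm{MSD}=m_1\mu+\frac{\mu T}{2K^2}\sum_k\frac{1-q_k}{q_k}\,b_k^{\mathsf T}H^{-1}b_k+O(\mu^{3/2}).\tag{12}$$

*Proof.* See Appendix D. ∎

### B. Lower bound

For each group $\mathcal C$, let $\Omega_{\mathcal C}=\sum_{k\in\mathcal C}(q_k/r_k)\,b_kb_k^{\mathsf T}$. Define

$$m_2=\frac T{K^2}\sum_{\mathcal C}\sum_{k\in\mathcal C}\frac{1-q_k}{q_k}\;b_k^{\mathsf T}\Omega_{\mathcal C}^{-1/2}b_k.\tag{13}$$

For local rules, this becomes

$$m_2=\frac T{K^2}\sum_k\frac{(1-q_k)\sqrt{r_k}\,|b_k|}{q_k^{3/2}}.\tag{14}$$

**Theorem 2 (Lower bound).** Under Assumptions 1–3, every admissible rule satisfies
$$\mathrm{MSD}\ \ge\ m_1\mu+m_2\mu^{3/2}-O(\mu^{7/4}).$$
The remainder depends on the rule only through $G$.

*Proof.* See Appendix E. ∎

### C. MSD expression for backlog rules

**Theorem 3 (The bound is sharp).** Under Assumptions 1–3, Algorithm 1 satisfies

$$\mathrm{MSD}=m_1\mu+\frac{\mu^{3/2}}{2K^2}\sum_k\frac{1-q_k}{q_k}\Big(r_k\kappa_k+\frac{T^2|b_k|^2}{q_k\kappa_k}\Big)+O(\mu^{7/4}).\tag{15}$$

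If all $b_k\ne0$, the choice $\kappa_k=T|b_k|/\sqrt{q_kr_k}$ attains (14). For arbitrary $b_k$, every partition, and every $\varepsilon>0$, some rule (9) satisfies
$$\mathrm{MSD}\le m_1\mu+(m_2+\varepsilon)\mu^{3/2}$$
for all sufficiently small $\mu$.

*Proof.* See Appendix F. ∎

**Remark 1 (Influence of local updates).** Any fixed $\kappa_k$ gives the optimal first-order term and the optimal second exponent. Tuning affects only the second constant. Moreover, $m_2>0$ as soon as one agent has $q_k<1$ and $b_k\ne0$. For example, let $H=I$, $q_k=q$, and $\operatorname{Tr}R_k=|b_k|^2=1$. The rule of [1] exceeds $m_1\mu$ by the factor $1+T(1-q)$, while the best local rule exceeds it by $1+T(1-q)\sqrt{2\mu/q}$, in both cases up to higher-order terms.

**Remark 2 (Value of coordination).** Let $q_k=q$ and $r_k=r$. Then $m_2$ equals $T(1-q)\sqrt r/(K^2q^{3/2})$ times $\sum_k|b_k|$ for local rules. For fully coordinated rules, the sum is replaced by the nuclear norm of $B$. Coordination therefore reduces $m_2$ by a factor between $1$ and $\sqrt K$. The largest gain occurs when the $b_k$ are collinear and of equal length.

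## VII. A Tracking Example

One may ask whether the exponent $3/2$ is caused by condition (6), by causality, or by double stochasticity. We now drop all three. In place of a normalization, we let the minimizer move, which penalizes small steps.

Let $M=T=1$ and $q_k=q\in(0,1)$. In block $j\ge1$, an active agent $k$ observes

$$x_{k,j}=w^\star_j+f_k+n_{k,j},\qquad w^\star_j=w^\star_{j-1}+\rho\,\zeta_j,\qquad w_0^\star=0.$$

The $n_{k,j}$ and $\zeta_j$ are independent uniform signs, independent of the activations. The offsets $f=(f_k)$ are fixed and sum to zero. The loss is $\frac12(w-x)^2$, the agents start at zero, and the error after block $j$ is measured from $w^\star_j$.

A *convex scheme* uses arbitrary step-sizes in $[0,1]$, equal to zero at inactive agents. After each block, every agent takes an arbitrary convex combination of all $K$ models. All coefficients may depend on $f$, $q$, $\rho$, and the entire activation sequence, including its future.

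**Theorem 4 (Arbitrary weights and foresight).** If $f\ne0$, then as $\rho\to0$,

$$\inf_{\text{convex schemes}}\mathrm{MSD}=\frac{\rho}{\sqrt{Kq}}+\Theta(\rho^{3/2}).$$

If each agent may instead subtract $f_k$ from its observations, then $\rho/\sqrt{Kq}+O(\rho^2)$ is attainable.

*Proof.* See Appendix G. ∎

Subtracting $f_k$ is an ideal control variate. Reweighting therefore matches gradient correction at first order, and provably falls short of it at the next.

## VIII. Conclusion

The first-order penalty for combining local updates with partial participation can be removed with one scalar per agent. An unavoidable term of order $\mu^{3/2}$ remains, and we have found its exact coefficient for every partition into groups that share their histories. The results are asymptotic in $\mu$, with the network and $T$ fixed. They leave open the case of data-dependent step-sizes and the exact second constant in Theorem 4.

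## Appendix A: Proof of Lemma 1

We use the following inequality [16]. If $p\ge2$ and $\mathbb E[m\mid a]=0$, then

$$(\mathbb E|a+m|^p)^{2/p}\le(\mathbb E|a|^p)^{2/p}+(p-1)(\mathbb E|m|^p)^{2/p}.\tag{16}$$

The vector case follows from the scalar case by taking inner products with an independent Gaussian vector. Treating the time index as random gives the same inequality for $\|\cdot\|_p$.

Condition on $\mathcal G$. The multipliers and combination matrices are then constants. For a step-size $\gamma\le\mu G$,
$$|w-\gamma\nabla J_k(w)|\le(1-\gamma\nu)|w|+\gamma|b_k|,$$
and the gradient noise is $O(1+|w|)$. By (16), a local step maps $e=\mathbb E[|w|^p\mid\mathcal G]^{2/p}$ to at most $(1-\gamma\nu/2)e+O(\gamma)$. Convex combinations do not increase the maximum of $e$ over the agents. This proves the first claim.

Let $\lambda<1$ be the operator norm of $A$ on $\mathbf 1^\perp$. Let $n(j,i)$ count the blocks among $j,\dots,i-1$ in which all agents are active. Unrolling (2)–(3) gives

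$$\omega_{k,i,t}=\mu\sum_{j\le i}\sum_{\ell,t'}a(\ell,j,t')\,\nabla Q_\ell(w_{\ell,j,t'};x_{\ell,j,t'}),\qquad |a(\ell,j,t')|\le G\lambda^{n(j,i)},\tag{17}$$

with $\mathcal G$-measurable coefficients that depend on $(k,i,t)$. With $\pi=\prod_kq_k>0$, we have
$$\mathbb E\lambda^{p\,n(j,i)}=(1-\pi+\pi\lambda^p)^{i-j}.$$
This decays geometrically, so Minkowski's inequality proves the second claim. ∎

## Appendix B: Proof of Theorem 1

**Backlog moments.** Put $\epsilon=\mu^{1/4}$, $h(z)=(1+\epsilon^2z^{\mathsf T}Pz)^{1/2}$, and $W=e^h$. The increments of $z_i$ are bounded and have conditional mean $-u_i$. The Hessian of $W$ is $O(\epsilon^2W)$. Hence

$$\mathbb E[W(z_{i+1})\mid\mathcal F_i]\le W(z_i)\Big(1-\epsilon^2\frac{z_i^{\mathsf T}Pu_i}{h(z_i)}+C\epsilon^2\Big).$$

Since $S$ is diagonal and clipping preserves signs, every term of $\sum_k(Pz_i)_ku_{k,i}$ is nonnegative. Keeping the largest coordinate of $Pz_i$ gives
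$$z_i^{\mathsf T}Pu_i\ge c\min\{\epsilon^2|z_i|^2,\,|z_i|\}$$
for some $c>0$. The factor in parentheses is therefore at most $1-\epsilon^2$ once $\epsilon|z_i|$ exceeds a large constant. Below that level, $W$ is bounded. Thus

$$\mathbb EW(z_{i+1})\le(1-\epsilon^2)\,\mathbb EW(z_i)+O(\epsilon^2).\tag{18}$$

It follows that $\epsilon|z_i|$ has an exponential moment that is $O(1)$ in the limit. This gives the bounds on $z$ and $u$. Clipping requires $\epsilon|z_i|\ge c/\epsilon$, so $u-\Theta z$ is smaller than every power of $\mu$.

**Admissibility.** The sum $\sum_{j=i}^{i+n-1}(g_j-\mathbf 1)=z_i-z_{i+n}$ has norm $O(\mu^{-1/4})$. Splitting it into its martingale and predictable parts also gives the bound $O(\sqrt n+n\mu^{1/4})$. The smaller of the two bounds is $O(\sqrt n)$. Hence (5)–(6) hold with a sufficiently large constant.

**Iterates.** Let $\hat c_i=c_i-\frac\alpha K\sum_kz_{k,i}\nabla J_k(c_i)$. Lemma 1 gives $\hat c_i-c_i=O_p(\mu^{3/4})$ and $c_{i+1}-c_i=O_p(\mu)$. It also gives

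$$c_{i+1}=c_i-\frac\alpha K\sum_kg_{k,i}\nabla J_k(c_i)+\mu e_i+O_p(\mu^2),\tag{19}$$

where $\mathbb E[e_i\mid\mathcal F_i]=0$ and $e_i=O_p(1)$. Substituting $g_i=\mathbf 1-(z_{i+1}-z_i)$ yields

$$\hat c_{i+1}=\hat c_i-\alpha\nabla J(c_i)-\frac\alpha K\sum_kz_{k,i+1}\big[\nabla J_k(c_{i+1})-\nabla J_k(c_i)\big]+\mu e_i+O_p(\mu^2).$$

The right side equals $\hat c_i-\alpha\nabla J(\hat c_i)+\mu e_i+O_p(\mu^{7/4})$. By (16),
$$\|\hat c\|_p\le\big((1-\alpha\nu)^2\|\hat c\|_p^2+O(\mu^2)\big)^{1/2}+O(\mu^{7/4}).$$
Therefore $\|\hat c\|_p=O(\sqrt\mu)$, and the same bound follows for $c_i$ and $w_{k,i,t}$. ∎

## Appendix C: Proof of Lemma 2

We omit indices when they are clear. Lemma 1 gives $\mathrm{MSD}=\|c\|^2+O(\mu^2)$, so $\|w\|=O(\sqrt\mu)$. We evaluate $\|v\|^2$ and then show that $\langle v^{\mathsf T}y\rangle$ is within the remainder of (11).

**Step 1: the noise response.** Given $\mathcal G$, the vector $v_i$ is a sum of independent centered terms of sizes $O(\mu(1-\alpha\nu)^j)$, $j\ge0$. By (16) and the additivity of third moments,

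$$\mathbb E[v_i\mid\mathcal G]=0,\qquad \mathbb E[|v_i|^p\mid\mathcal G]=O(\mu^{p/2}),\qquad \mathbb E[v_i^{\otimes3}\mid\mathcal G]=O(\mu^2).\tag{20}$$

Let $\Lambda=(2H-\alpha H^2)^{-1}$, so that $\Lambda-\Phi\Lambda\Phi=\alpha I$. Shift invariance of $\langle v^{\mathsf T}\Lambda v\rangle$ gives
$$\|v\|^2=\frac\mu{K^2}\sum_k\langle g_k^2\rangle\operatorname{Tr}(\Lambda R_k).$$
Letting $n\to\infty$ in (6) shows that $\langle g_k\rangle=1$. By (7), $\langle u_k\rangle=0$ and $\langle g_k^2\rangle=(1+\langle u_k^2\rangle)/q_k$. Hence

$$\|v\|^2=m_1\mu+\frac\mu{K^2}\langle u^{\mathsf T}Su\rangle+O(\mu^2).\tag{21}$$

**Step 2: the remainder recursion.** Let $E_k(w)=\nabla J_k(w)-b_k-H_kw$. By Assumption 2, $E_k(w)$ is a homogeneous quadratic map plus $O(|w|^3)$, and

$$|E_k(v+h)-E_k(v)|\le C\min\{1,\,|v|+|h|\}\,|h|.\tag{22}$$

Both estimates hold globally, because $E_k$ is Lipschitz.

Write the stochastic gradient as $\nabla J_k(w)+s+\tilde s$. Then $\tilde s$ is conditionally centered and $|\tilde s|\le2\delta|w|$. For each sample, $\tilde s$ is linear in $w$ up to $O(|w|^2)$. Since (3) preserves the centroid,

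$$y_{i+1}=\Phi y_i-\alpha\varphi_i-\frac\mu K\sum_{k,t}g_k\tilde s_{k,t},\tag{23}$$

where

$$\varphi_i=\frac1K\sum_k(g_k-1)(b_k+H_kc_i)+\psi_i,\qquad \psi_i=\frac1{KT}\sum_{k,t}g_k\big[H_k\omega_{k,t}+E_k(w_{k,t})\big].$$

We have $w_{k,i,t}-v_i=y_i+\omega_{k,i,t}=O_2(\eta)$. By (20) and (22), it follows that $\|\psi\|=O(\eta)$.

Shift invariance of $\langle v^{\mathsf T}\Lambda y\rangle$ now gives

$$\langle v^{\mathsf T}y\rangle=-\langle v_{i+1}^{\mathsf T}\Lambda\varphi_i\rangle+\frac{\mu}{TK^2}\sum_{k,t}\langle g_k^2\,s_{k,t}^{\mathsf T}\Lambda\tilde s_{k,t}\rangle.\tag{24}$$

The mean of $s^{\mathsf T}\Lambda\tilde s$ over the current sample is linear in $w$ up to $O(|w|^2)$. Since $\mathbb E[w\mid\mathcal G]=O_2(\eta)$, the last term of (24) is $O(\mu\eta)$. The terms $(g_k-1)b_k$ in $\varphi_i$ are $\mathcal G$-measurable and contribute zero. Steps 3–5 treat the other parts of $\varphi_i$.

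**Step 3: disagreement.** In (17), write each gradient as $b_\ell+s+O(|w|)$, and correlate with $v_{i+1}$.

- The $b_\ell$ part is $\mathcal G$-measurable and contributes zero.
- Each $s$ has conditional covariance $O(\mu)$ with $v_{i+1}$.
- Each remaining part contributes at most $C\mu\|\lambda^{n(j,i)}\|_4\|v\|_4\|w\|$.

Summing the geometric series over $i-j$ gives $\langle g_kv_{i+1}^{\mathsf T}\Lambda H_k\omega\rangle=O(\mu^2)$.

**Step 4: nonlinearity.** By (20),
$$\langle g_kv_{i+1}^{\mathsf T}\Lambda E_k(v_i)\rangle=\langle g_kv_i^{\mathsf T}\Phi\Lambda E_k(v_i)\rangle=O(\mu^2).$$
Put $h=w-v_i$. By (22), replacing $E_k(v_i)$ by $E_k(w)$ changes this quantity by at most a constant times

$$\langle|v_{i+1}||v_i||h|\rangle+\langle|v_{i+1}|\min\{|h|,|h|^2\}\rangle.$$

The first term is $O(\mu\eta)$. Splitting according to whether $|v_{i+1}|\le\mu^{1/4}$ bounds the second by
$$\mu^{1/4}\|h\|^2+\mu^{-1/2}\|v\|_6^3\|h\|=O(\mu^{1/4}\eta^2+\mu\eta).$$

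**Step 5: fluctuating curvature.** Let $\Psi_i=\mathbb E[c_iv_i^{\mathsf T}\mid\mathcal G]$. The remaining terms of (24) are multiples of $\operatorname{Tr}\big(\Phi\Lambda H_k\langle(g_k-1)\Psi\rangle\big)$. Put $\vartheta=\sqrt\mu\,\eta+\mu\|u\|$. It suffices to prove

$$\langle(g_k-1)\Psi\rangle=O(\sqrt\mu\,\vartheta).\tag{25}$$

The matrix $V_i=\mathbb E[v_iv_i^{\mathsf T}\mid\mathcal G]$ obeys
$$V_{i+1}=\Phi V_i\Phi+\frac{\mu^2T}{K^2}\sum_\ell g_\ell^2R_\ell,\qquad g_\ell^2=\frac1{q_\ell}+\frac{\xi_\ell-q_\ell}{q_\ell^2}+O(|u_\ell|).$$
Let $V^\star=O(\mu)$ be the fixed point obtained by keeping only $1/q_\ell$. The independent centered inputs contribute $O_2(\mu^{3/2})$, and the last inputs contribute $O_2(\mu\|u\|)$. Conditional Cauchy–Schwarz gives $\Psi-V=O_2(\sqrt\mu\,\eta)$. Therefore

$$\|\Psi-V^\star\|=O(\vartheta).\tag{26}$$

Next, (10) and (23) imply

$$\Psi_{i+1}=\Big(I-\frac\alpha K\sum_\ell g_\ell H_\ell\Big)\Psi_i\Phi+\frac{\mu^2T}{K^2}\sum_\ell g_\ell^2R_\ell+O_2(\mu^{3/2}\eta).$$

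The remainder collects the correlations of $v_{i+1}$ with $\alpha\psi_i$ and $\mu\tilde s$. Subtract $\Psi_i$ from both sides. On the right, replace $\Psi_i$ by $V^\star$ and $g_\ell$ by $\xi_\ell/q_\ell$. This gives

$$\Psi_{i+1}-\Psi_i=\mu^2F(\xi_i)+O_2(\mu\vartheta),\tag{27}$$

where $F$ is a uniformly bounded function of the current activations.

Define $d_0=0$ and $d_{i+1}=(1-\mu)d_i+\mu(g_{k,i}-1)$. Then $\langle d\rangle=0$. With the convention $g_{k,j}=1$ for $j<0$,
$$d_i=\mu^2\sum_{n\ge1}(1-\mu)^{n-1}\sum_{j=1}^n(g_{k,i-j}-1).$$
Hence (6) gives $\|d\|\le\sqrt{G\mu}$. Summation by parts yields

$$\langle(g_k-1)\Psi\rangle=\langle d_i(\Psi_i-V^\star)\rangle-\mu^{-1}\langle d_{i+1}(\Psi_{i+1}-\Psi_i)\rangle.$$

Since $d_i$ is independent of $\xi_i$ and $d_{i+1}-d_i=O(\mu)$, we have $\langle d_{i+1}F(\xi_i)\rangle=O(\mu)$. Now (26) and (27) prove (25).

Steps 2–5 give $\langle v^{\mathsf T}y\rangle=O(\mu\eta+\mu^{1/4}\eta^2+\mu^{3/2}\|u\|)$. Together with (21), this proves (11). ∎

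## Appendix D: Proof of Proposition 1

Call an $\mathcal F_{i+1}$-measurable input $e_i$ *negligible* if
$$\|e\|=O(\mu^{3/2})\qquad\text{and}\qquad\|\mathbb E[e_i\mid\mathcal F_i]\|=O(\mu^2).$$
If an adapted process satisfies $a_{i+1}=\Phi a_i+e_i$ with negligible input, then

$$\|a\|^2\le\big((1-\alpha\nu)\|a\|+O(\mu^2)\big)^2+O(\mu^3),\qquad\text{so}\qquad\|a\|=O(\mu).\tag{28}$$

For $u=0$, we have $\mathbb E[g_i\mid\mathcal F_i]=\mathbf 1$. Thus (16) and (19) give $\|w\|_p=O(\sqrt\mu)$, and consequently $\|\psi\|=O(\mu)$.

Define $y^\circ_0=0$ and $y^\circ_{i+1}=\Phi y_i^\circ-\frac\alpha KB(g_i-\mathbf 1)$. By (23), the process $y-y^\circ$ has negligible input, so $\|c-v-y^\circ\|=O(\mu)$. Since $y^\circ$ is $\mathcal G$-measurable, it is orthogonal to $v$. As in Step 1 of Appendix C,
$$\|y^\circ\|^2=\frac\alpha{K^2}\sum_k\Sigma_kb_k^{\mathsf T}\Lambda b_k.$$
Adding (21) proves (12). ∎

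## Appendix E: Proof of Theorem 2

We may assume $\mathrm{MSD}\le m_1\mu+m_2\mu^{3/2}$. Then $\eta=O(\sqrt\mu)$ and Lemma 2 applies. Since $S\succ0$ and $u$ is bounded, absorbing $\mu^{1/4}\eta^2$ in (11) gives

$$\|u\|=O(\mu^{1/4}),\qquad\eta=O(\mu^{3/4}).\tag{29}$$

The remainder in (11) is therefore $O(\mu^{7/4})$.

For each group, let $\mathcal G_{\mathcal C}$ be generated by its activations, and put
$$X_i^{\mathcal C}=\mathbb E[y_i\mid\mathcal G_{\mathcal C}]-\mathbb Ey_i.$$
The groups are independent, so these are projections of $y_i$ onto mutually orthogonal subspaces. Hence

$$\sum_{\mathcal C}\|X^{\mathcal C}\|^2\le\|y\|^2.\tag{30}$$

Fix a group, drop the superscript, and restrict $B$, $S$, $u$, and $g$ to that group. The multipliers of other groups are independent of $\mathcal G_{\mathcal C}$, and $\mathbb E[c_i\mid\mathcal G]=\mathbb E[y_i\mid\mathcal G]$. Thus (23) gives

$$\Delta X_i:=X_{i+1}-X_i=-\frac\alpha KB(g_i-\mathbb Eg_i)+O_2(\mu\eta).$$

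Let $Y=\Omega_{\mathcal C}^{-1/2}$. Shift invariance of $\langle X^{\mathsf T}YX\rangle$ says that

$$2\langle X^{\mathsf T}Y\Delta X\rangle+\langle\Delta X^{\mathsf T}Y\Delta X\rangle=0.\tag{31}$$

By causality, $X_i$ depends only on activations before block $i$. It is centered, and $\xi_{k,i}$ is independent of $(X_i,u_{k,i})$. Therefore
$$\langle X^{\mathsf T}Y\Delta X\rangle=-\frac\alpha K\langle X^{\mathsf T}YBu\rangle+O(\mu\eta^2).$$
Also $g_k-\mathbb Eg_k=\xi_k/q_k-1+O_2(\|u\|)$, which gives
$$\langle\Delta X^{\mathsf T}Y\Delta X\rangle=\frac{\alpha^2}{K^2}\Big(\sum_{k\in\mathcal C}\Sigma_kb_k^{\mathsf T}Yb_k+O(\|u\|+\eta)\Big).$$
Inserting these expressions and (29) in (31), we obtain

$$2\langle X^{\mathsf T}YBu\rangle=\frac{\mu T}K\sum_{k\in\mathcal C}\Sigma_kb_k^{\mathsf T}Yb_k+O(\mu^{5/4}).\tag{32}$$

This identity prevents $X$ and $u$ from both being small.

Since $\Omega_{\mathcal C}=BS^{-1}B^{\mathsf T}$, the matrix $YBS^{-1/2}$ has operator norm at most one. Hence $|YBu|^2\le u^{\mathsf T}Su$, and

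$$\|X\|^2+\frac\mu{K^2}\langle u^{\mathsf T}Su\rangle\ \ge\ \frac{2\sqrt\mu}K\langle X^{\mathsf T}YBu\rangle=\frac{\mu^{3/2}T}{K^2}\sum_{k\in\mathcal C}\Sigma_kb_k^{\mathsf T}Yb_k+O(\mu^{7/4}).$$

Summing over the groups and using (30) and (11) completes the proof. ∎

## Appendix F: Proof of Theorem 3

**The remainder follows the backlog.** Write $\Delta z_i=z_{i+1}-z_i$ and $\Delta c_i=c_{i+1}-c_i$. Theorem 1 gives $\|\psi\|=O(\mu)$. By (23), up to a negligible input,

$$y_{i+1}-\Phi y_i=\frac\alpha K\sum_k\Delta z_{k,i}(b_k+H_kc_i).\tag{33}$$

Introduce the corrector

$$y_i^\circ=\frac\alpha K\Big[Bz_i+\sum_kz_{k,i}H_kc_i+\alpha HB\Theta^{-1}z_i\Big].$$

The last two terms contribute $O_2(\mu^{5/4})$ to $y_i^\circ$. Direct subtraction shows that $y_{i+1}^\circ-\Phi y_i^\circ$ equals the right side of (33) plus

$$\frac{\alpha^2}KHB\big(z_i+\Theta^{-1}\Delta z_i\big)+\frac\alpha K\sum_kz_{k,i}H_k\Delta c_i+O_2(\mu^2).$$

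The first term has norm $O(\mu^{3/2})$. Its conditional mean is $\frac{\alpha^2}KHB\Theta^{-1}(\Theta z_i-u_i)=O_2(\mu^2)$.

The second term has norm $O(\mu^{7/4})$. Its conditional mean is $O_2(\mu^2)$, because
$$\|\mathbb E[\Delta c_i\mid\mathcal F_i]\|_4=O\big(\mu\|u\|_4+\mu\|w\|_4\big)=O(\mu^{5/4}).$$

Both terms are thus negligible. By (28), $y=\frac\alpha KBz+O_2(\mu)$. In particular, $\eta=O(\mu^{3/4})$ and
$$\|y\|^2=\frac{\alpha^2}{K^2}\|Bz\|^2+O(\mu^{7/4}).$$

**Backlog covariance.** We have
$$\mathbb E[\Delta z\Delta z^{\mathsf T}\mid\mathcal F_i]=uu^{\mathsf T}+\operatorname{diag}\{\Sigma_k(1+u_k)^2\},$$
whose average is $\Sigma+O(\sqrt\mu)$. Shift invariance of $\langle zz^{\mathsf T}\rangle$ gives $\sqrt\mu\langle zz^{\mathsf T}\rangle=\Pi+O(\sqrt\mu)$, where

$$S^{-1}P\,\Pi+\Pi\,PS^{-1}=\Sigma.\tag{34}$$

The eigenvalues of $S^{-1}P$ are positive. Hence $\Pi$ is unique, positive semidefinite, and block diagonal. Lemma 2 now yields

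$$\mathrm{MSD}=m_1\mu+\frac{\mu^{3/2}}{K^2}\operatorname{Tr}\big[(PS^{-1}P+T^2B^{\mathsf T}B)\Pi\big]+O(\mu^{7/4}).\tag{35}$$

**Choice of $P$.** For Algorithm 1, $\Pi=\operatorname{diag}\{\Sigma_k/(2q_k\kappa_k)\}$, and (35) becomes (15). Minimizing over $\kappa_k$ gives (14).

For a general partition, restrict $B$ and $S$ to a group and put $D=BS^{-1/2}$. On that group, take
$$P=S^{1/2}\big(T^2D^{\mathsf T}D+\tau I\big)^{1/2}S^{1/2},\qquad\tau>0.$$
Then $PS^{-1}P\succeq T^2B^{\mathsf T}B$ on each group. Since $\Pi$ is block diagonal, the trace in (35) is at most $2\operatorname{Tr}(PS^{-1}P\Pi)$. By (34), this equals $\operatorname{Tr}(P\Sigma)$.

Finally, $(D^{\mathsf T}D)^{1/2}=D^{\mathsf T}(DD^{\mathsf T})^{-1/2}D$. As $\tau\to0$, each block of $P$ therefore tends to $TB^{\mathsf T}\Omega_{\mathcal C}^{-1/2}B$, and $\operatorname{Tr}(P\Sigma)/K^2\to m_2$. ∎

## Appendix G: Proof of Theorem 4

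Put $\gamma=\rho\sqrt{Kq}$.

**Lower bound.** Fix an agent and a block $n$. Its model after that block is $\sum_{j\le n}\sum_\ell h_{\ell,j}x_{\ell,j}$. The weights are nonnegative and $\mathcal G$-measurable, they sum to at most one, and $h_{\ell,j}=0$ when $\xi_{\ell,j}=0$. Define

$$L_j=1-\sum_{j'\ge j}\sum_\ell h_{\ell,j'},\qquad \Delta_j=\sum_{j'<j}\sum_\ell h_{\ell,j'}f_\ell.$$

Given $\mathcal G$, the agent's mean-square error is

$$\sum_{\ell,j}h_{\ell,j}^2+\rho^2\sum_{j\le n}L_j^2+\Delta_{n+1}^2.\tag{36}$$

Call $\Delta_{n+1}$ the agent's bias. Let $\beta_n$ be the mean squared bias after block $n$, averaged over the agents. Observations older than $j$ enter the model only through the $K$ models held after block $j-1$. Their coefficients are nonnegative and sum to at most one. Hence

$$\mathbb E\Delta_j^2\le K\beta_{j-1}.\tag{37}$$

Extend the activations independently to all integer times. The variables $\chi_j=\sum_\ell f_\ell\xi_{\ell,j}$ are independent and centered, with variance $q(1-q)|f|^2$. For $\theta\in[\gamma,1/2]$, set

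$$U_j=-\frac\theta{2|f|^2}\sum_{t\in\mathbb Z}(1-\theta)^{|t|}\chi_{j+t},\qquad \lambda_j=\frac\gamma{Kq}(1-\gamma)^{n-j}.$$

Summing geometric series gives

$$\mathbb E\chi_jU_j=-\tfrac12\theta q(1-q),\qquad |f|^2\,\mathbb EU_j^2\le\tfrac12\theta q(1-q),\qquad \mathbb E(U_j-U_{j-1})^2=O(\theta^3).\tag{38}$$

Apply the inequality $h_{\ell,j}^2\ge2ah_{\ell,j}-\xi_{\ell,j}a^2$ with $a=\lambda_j(1+f_\ell U_j)$. The first two terms of (36) are then at least $I_1+I_2+I_3$, where

$$I_1=\sum_j\big[2\lambda_j(L_{j+1}-L_j)+\rho^2L_j^2\big],$$

$$I_2=-\sum_j\lambda_j^2\sum_\ell\xi_{\ell,j}(1+f_\ell U_j)^2,\qquad I_3=2\sum_j\lambda_jU_j(\Delta_{j+1}-\Delta_j).$$

For $I_1$, use $L_{n+1}=1$ and $\lambda_j-\lambda_{j-1}=\gamma\lambda_j$. Summing by parts and completing squares gives
$$I_1\ge2\lambda_n-2\lambda_0-Kq\sum_j\lambda_j^2.$$
By (38),
$$\mathbb EI_2\ge-\big(Kq-\tfrac12\theta q(1-q)\big)\sum_j\lambda_j^2.$$
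As $n\to\infty$, we have $\lambda_0\to0$ and $\sum_j\lambda_j^2\to\gamma/((Kq)^2(2-\gamma))$. Therefore, for some $c>0$,
$$\liminf_n\mathbb E(I_1+I_2)\ge\frac\gamma{Kq}+c\gamma\theta-O(\gamma^2).$$

For $I_3$, summation by parts and $\Delta_1=0$ give
$$I_3=2\lambda_nU_n\Delta_{n+1}-2\sum_{j=2}^n(\lambda_jU_j-\lambda_{j-1}U_{j-1})\Delta_j.$$
By (37), (38), and $\gamma\le\theta$,
$$\mathbb E|I_3|\le C\theta^{3/2}\Big(\sqrt{\beta_n}+\sum_j\lambda_j\sqrt{\beta_{j-1}}\Big).$$

Average over the agents and over $n$, using $\sum_j\lambda_j\le1/(Kq)$. With $\bar\beta=\langle\beta\rangle$, we obtain

$$\mathrm{MSD}\ge\frac\gamma{Kq}+c\gamma\theta-C\theta^{3/2}\sqrt{\bar\beta}+\bar\beta-O(\gamma^2)\ge\frac\gamma{Kq}+c\gamma\theta-\frac{C^2}4\theta^3-O(\gamma^2).$$

Taking $\theta$ to be a sufficiently small constant times $\sqrt\gamma$ proves the lower bound.

**Upper bound.** Use exact averaging and the rule (8) with $\kappa_k=1$ and $\mu=\gamma$, started from $z=0$. The first and third terms of (36) form the error of the problem with a fixed minimizer. By Theorem 3, their average is $\mu/(2Kq)+O(\mu^{3/2})$.

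With bars denoting averages over the agents,
$$L_j=\prod_{j'=j}^n(1-\mu\bar g_{j'})\le\exp\big(-\mu(n-j+1)+\mu(\bar z_{n+1}-\bar z_j)\big).$$
By (18), $\mu^{1/4}|z_j|$ has an exponential moment that is bounded uniformly in $j$. Jensen's inequality then gives
$$\rho^2\sum_j\mathbb EL_j^2\le\frac{\rho^2}{2\mu}\big(1+O(\mu^{3/4})\big).$$
The total is $\rho/\sqrt{Kq}+O(\rho^{3/2})$.

**Subtracted offsets.** Use exact averaging with $g_{k,j}=\xi_{k,j}/q$ and $\mu=\gamma$. The mean-square error obeys
$$e_j=\Big((1-\mu)^2+\mu^2\frac{1-q}{Kq}\Big)(e_{j-1}+\rho^2)+\frac{\mu^2}{Kq}.$$
Its limit is $\rho/\sqrt{Kq}+O(\rho^2)$. ∎
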